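# The halfspace depth lost by breaking ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Data that are not in general position are often perturbed before their halfspace depth is computed. We ask how much depth is lost by the best arbitrarily small perturbation into general position. Depth is counted in data points, and the $n$ data points are assumed to differ from the point whose depth is sought. In the plane at most one point is lost. In dimension three the worst-case loss is $n^{1/6}$, up to logarithmic factors. In fixed dimension $d\ge4$ the same lower bound holds, and the loss is $O(n^{1/2-1/(2d-2)})$. The upper bounds come from a symbolic perturbation guided by low-discrepancy colourings. In the three-dimensional examples the maximal depth drops as well.

## 1 Introduction

The halfspace depth of Tukey (1975), in its integer version, is

$$\mathrm{nHD}(\mathbf z\mid X)=\min_{\mathbf p\ne\mathbf 0}\#\{i\mid \mathbf p'\mathbf x_i\ge \mathbf p'\mathbf z\},$$

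where $X=(\mathbf x_1,\dots,\mathbf x_n)$ is a data cloud in $\mathbb R^d$. Much of its theory assumes general position, which rounded or discrete data usually violate. Dyckerhoff and Mozharovskyi (2016) compute the depth without this assumption, and they point out that their algorithms need no perturbation of the data. This raises the question whether perturbing would have been an option at all. Is every data set a limit of data sets in general position with the same depth, or nearly the same?

Random jitter can fail badly. Put half of the points at $(-1,0)$ and half at $(R,0)$, so that the origin has depth $n/2$. Add independent standard normal vectors multiplied by $\varepsilon$. As $\varepsilon\to0$, the halfplane with normal $(-\varepsilon/\sqrt R,1)$ contains an expected fraction $\frac12\Phi(R^{-1/2})+\frac12\Phi(-R^{1/2})$ of the points. For large $R$, about half of the depth is lost. In this example a better perturbation is easy to find. We are interested in the loss that no perturbation avoids.

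### 1.1 Previous approaches to degenerate data

The main theorem of Dyckerhoff and Mozharovskyi (2016) writes the depth as a minimum over subspaces spanned by data points. Each term is the depth within the subspace plus the depth of the projection along it. Laketa, Pokorný and Nagy (2022) use flags of subspaces to describe the depth of general measures. Liu, Luo and Zuo (2016) extend results on the Tukey median to data that are not in general position. These works treat degenerate data directly.

Computational geometry usually removes degeneracies by symbolic perturbation (Edelsbrunner and Mücke, 1990; Emiris and Canny, 1995; Seidel, 1998). If the output is discontinuous in the input, the answer for the original data has to be recovered separately. Closest in spirit to our lower bound is the result of Matoušek and Škovroň (2007) that removing degeneracy from an abstract LP-type problem may force a large increase of its dimension. We know of no earlier study of the depth lost by an optimal perturbation.

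### 1.2 Discrepancy of points and lines

Chazelle and Lvov (2001) showed that the worst-case discrepancy of $n$ points and $n$ lines is $n^{1/6}$, up to logarithmic factors. Their lower bound, like that of Roth (1964) for arithmetic progressions, is spectral. We use this idea and the usual grid of points and lines.

A discrepancy bound does not by itself bound the loss from below. Linear maps move the data without changing the depth, so the proof must use that the perturbed data are in general position. It must also make many degenerate planes nearly optimal at the same time.

### 1.3 Proposal

Throughout, $\mathbf z=\mathbf 0$, all $\mathbf x_i\neq\mathbf 0$, and $d$ is fixed. A data set is in *general position* if any $d$ of its points are linearly independent. Define

$$\mathrm{loss}(X)=\mathrm{nHD}(\mathbf 0\mid X)-\limsup_{Y\to X}\mathrm{nHD}(\mathbf 0\mid Y),$$

where $Y$ runs through the data sets in general position. Let $\mathrm{Loss}_d(n)$ be the largest loss of $n$ points in $\mathbb R^d$. We show that $\mathrm{Loss}_2(n)\le1$ and that, for large $n$,

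$$\frac{n^{1/6}}{\log^{14}n}\le \mathrm{Loss}_3(n)\le C\,n^{1/6}\log^{2/3}n .$$

For $d\ge4$ the same lower bound holds, and $\mathrm{Loss}_d(n)=O(n^{1/2-1/(2d-2)})$.

The upper bounds are proved in Section 2 and the lower bound in Section 3. Section 4 lists open problems. Two longer lemmas are proved in the appendices.

We write $[n]=\{1,\dots,n\}$ and

$$f_X(\mathbf p)=\sum_i\operatorname{sgn}(\mathbf p'\mathbf x_i),\qquad \Delta(X)=\max_{\mathbf p}f_X(\mathbf p).$$

Call $\mathbf p$ *generic* if it is orthogonal to no data point. Every value of $f_X$ is the mean of two values at nearby generic vectors. Hence the maximum is attained at a generic vector, and $\mathrm{nHD}(\mathbf 0\mid X)=(n-\Delta(X))/2$.

## 2 Perturbations that lose little depth

**Proposition 1.** *The loss is nonnegative. It is zero if the region $\{\mathbf z\mid \mathrm{nHD}(\mathbf z\mid X)\ge\mathrm{nHD}(\mathbf 0\mid X)\}$ has an interior point. For $d=2$ it is at most one.*

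**Proof:** A generic maximizer of $f_X$ keeps its value under small perturbations, which gives the first claim.

The region is convex. So if $\mathbf z_0$ is an interior point, it contains a ball of some radius $r$ around $\varepsilon\mathbf z_0$, for $0<\varepsilon<1$. If the data move by less than $r$, then $\varepsilon\mathbf z_0$ still has depth at least $\mathrm{nHD}(\mathbf 0\mid X)$. Choose these moves generically and translate by $-\varepsilon\mathbf z_0$.

For $d=2$, let a line through the origin carry $a$ points on one ray and $b\le a$ on the other. Turn these points by small distinct angles so that a rotating line meets the two kinds alternately, starting with the first kind, until the second is used up. The count on one side then passes from some $c$ to $c+a-b$ and stays in $[c,\,c+\max(a-b,1)]$. Thus each side has at most one point fewer than the smaller of its initial and final counts. ∎

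A *half-flat* is an index set $\{i\mid \mathbf x_i\in F,\ \mathbf q'\mathbf x_i>0\}$, where $F$ is a proper linear subspace. For signs $s_i\in\{\pm1\}$ consider the perturbation

$$\mathbf x_i(\varepsilon)=\mathbf x_i+s_i\varepsilon^i\boldsymbol\gamma_i,\qquad \boldsymbol\gamma_i=(1,i,\dots,i^{d-1})'.\tag{1}$$

It combines the separated scales of Edelsbrunner and Mücke with the directions of Emiris and Canny. The order of the data and the signs remain to be chosen.

**Proposition 2.** *Suppose that for each $j$ there is $\theta_j\in[0,1]$ such that every half-flat $B$ satisfies*

$$\bigl|\#(B\cap[j])-\theta_j\#B\bigr|\le E,\qquad \Bigl|\sum_{i\in B\cap[j]}s_i\Bigr|\le E.$$

*Then for small $\varepsilon>0$ the data (1) are in general position, and $\Delta(X(\varepsilon))\le\Delta(X)+O(E+1)$.*

**Proof:** The determinant of any $d$ of the points is a polynomial in $\varepsilon$. Up to sign, its leading coefficient is a Vandermonde determinant. This gives general position.

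Let $\varepsilon\to0$ along a sequence. Choose maximizers $\mathbf p_\varepsilon$ of $f_{X(\varepsilon)}$ that are generic for $X$. After scaling and passing to a subsequence, $\mathbf p_\varepsilon=\sum_l\rho_l\mathbf q_l$ with fixed orthonormal $\mathbf q_l$, where $\rho_1=1$, $\rho_l>0$ and $\rho_{l+1}/\rho_l\to0$. We may also assume that every ratio $\varepsilon^i/\rho_l$ converges in $[0,\infty]$.

Let $U_l$ be the set of indices $i$ for which $\mathbf q_l$ is the first of these vectors not orthogonal to $\mathbf x_i$. Put $a_l=\sum_{i\in U_l}\operatorname{sgn}(\mathbf q_l'\mathbf x_i)$. The directions $\sum_l\pm\delta^l\mathbf q_l$ with small $\delta$ show that

$$\sum_l|a_l|\le\Delta(X).$$

This is an iterated form of the decomposition of Dyckerhoff and Mozharovskyi.

The set $U_1$ contributes $a_1$ to $f_{X(\varepsilon)}(\mathbf p_\varepsilon)$. For $l\ge2$, the set $U_l$ is a union of two half-flats, and for $i\in U_l$

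$$\mathbf p_\varepsilon'\mathbf x_i(\varepsilon)=\rho_l(\mathbf q_l'\mathbf x_i+o(1))+s_i\varepsilon^i(\mathbf q_1'\boldsymbol\gamma_i+o(1)).$$

There is an index $j$ such that $\varepsilon^i/\rho_l$ tends to $\infty$ for $i<j$ and to $0$ for $i>j$. The indices $i>j$ contribute $(1-\theta_j)a_l+O(E)$. The indices $i<j$ contribute $s_i\operatorname{sgn}(\mathbf q_1'\boldsymbol\gamma_i)$ each, unless $\mathbf q_1'\boldsymbol\gamma_i=0$. Since $\mathbf q_1'\boldsymbol\gamma_i$ is a nonzero polynomial in $i$ of degree less than $d$, their total is $O(E+1)$. Summing over $l$ completes the proof. ∎

Put $E_3(m)=m^{1/6}\log^{2/3}(2m)$, and $E_d(m)=m^{1/2-1/(2d-2)}$ for $d\ge4$.

**Lemma 1.** *Let $d\ge3$. Any $m$ data points can be coloured with $\pm1$ so that the colours sum to $O(E_d(m))$ on the whole set and on every half-flat.*

**Proof:** Pair off points on a common ray and colour each pair oppositely. Split the remaining points by a hyperplane through the origin that avoids them, and treat the two parts separately. Central projection turns each part into a set of distinct points in $\mathbb R^{d-1}$.

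A half-flat is the difference of two nested open halfspaces. Halfspaces in $\mathbb R^{d-1}$ have discrepancy $O(m^{1/2-1/(2d-2)})$ (Matoušek, 1995). This settles $d\ge4$.

For $d=3$ we must balance half-lines in the plane. Cut every line spanned by the points into consecutive blocks of $u=\lceil C(m\log m)^{1/3}\rceil$ points and a shorter remainder. By Szemerédi and Trotter (1983), $O(m^2/w^3+m/w)$ lines contain at least $w\ge2$ points. So there are $O(m^2/u^3+m\log m/u)$ blocks.

Beck's partial colouring lemma (Matoušek, 1999, Lemma 4.13) states the following. Let $\prod_{F\in\mathcal F}(\#F+1)\le2^{(m-1)/5}$, and let the sets of $\mathcal M$ have size at most $u$. Then at least $m/10$ points can be coloured with sum zero on all sets of $\mathcal F$ and with sums $O(\sqrt{u\log(4\#\mathcal M)})$ on all sets of $\mathcal M$.

For large $C$ and $m$ it applies with $\mathcal F$ consisting of the blocks and the whole set, and $\mathcal M$ consisting of the at most $m^2$ sets of fewer than $u$ consecutive collinear points. A half-line is a disjoint union of blocks and at most two sets of $\mathcal M$. Repeating the argument on the uncoloured points gives a geometrically decreasing sum of errors. ∎

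**Theorem 1.** *For fixed $d\ge3$, $\mathrm{Loss}_d(n)=O(E_d(n))$. This bound is achieved by (1) with a suitable order and suitable signs.*

**Proof:** By Lemma 1, any $m$ indices can be split into two parts whose sizes differ by at most one, so that each half-flat is halved up to $O(E_d(m))$. Let the first such split of $[n]$ define the signs $s_i$. Halve both sign classes recursively for $\lceil\log_2n\rceil$ further levels.

A part $U$ at level $r$ satisfies $\#(B\cap U)=2^{-r}\#B+O(e_r)$, where

$$e_r=\sum_{j\le r}2^{j-r}E_d(\lceil 2^{1-j}n\rceil),\qquad \sum_re_r=O(E_d(n)).$$

The sequence of choices within its sign class gives each index a dyadic position in $[0,1)$. No position occurs twice in one class. Order the data by position.

The indices of one class with position below a dyadic number $\theta$ form a union of at most one part per level. Hence they contain $\frac\theta2\#B+O(E_d(n))$ elements of $B$. Proposition 2 now applies with $E=O(E_d(n))$. ∎

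## 3 Data that lose depth under every perturbation

We construct data in $\mathbb R^3$ with many nearly optimal planes, each containing many data points. A perturbation that loses little depth must behave almost linearly on most of these planes. We then show that this is incompatible with general position.

### 3.1 The data

Let $K$ be a power of two, and put

$$\Lambda=1+\log_2K,\quad t=\lfloor K\Lambda^{-10}\rfloor,\quad \varrho=\Lambda^{-2},\quad \tau=\varrho t,\quad L=\sqrt t\,\Lambda^{-2},\quad W=4\Lambda\sqrt t .$$

Asymptotic statements refer to $K\to\infty$. The construction is random. We shall need countably many statements, each of which holds with probability tending to one. By a diagonal argument we fix outcomes for which each of them holds for all large $K$.

Identify $v=(a,b)$ with the line $y=ax+b$, and let $V=[K]\times[Kt]$. For arbitrary points and nonvertical lines put

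$$\mathbf u_{(x,y)}=\Bigl(1,\frac xt,\frac y{Kt}\Bigr)',\qquad \mathbf p_v=\Bigl(-\frac b{Kt},-\frac aK,1\Bigr)'.$$

Then $\mathbf p_v'\mathbf u_{(x,y)}$ has the sign of $y-ax-b$.

Let $P$ be the set of lattice points with $x\in[t]$ that lie on a line of $V$. Select each point of $P$ independently with probability $\varrho$, and call the resulting set $S$. Give the points $i\in S$ independent uniform signs $\sigma_i$, and write $S_v=S\cap v$.

A *run* of a finite set is a set of its points that are consecutive on a nonvertical line. Hoeffding's inequality gives the following properties.

- **(S1)** Uniformly in $v\in V$ and in intervals $I\subset[t]$, the set $S_v$ has $\varrho\#I+o(\tau)$ points with $x\in I$. Moreover, $\#S\le3\varrho Kt^2$. In the coordinates $(x/t,y/(Kt))$, the set $S$ is asymptotically uniform in the region filled by $P$, with density $\varrho Kt^2$.
- **(S2)** On every run of $S$, the signs sum to at most $\Lambda\sqrt t/2$ in absolute value.

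Cut $S_v$ into a left and a right part, either of which may be empty. Let $\Delta_v$ be the largest absolute difference of the two sums of signs. By (S2), $\Delta_v\le\Lambda\sqrt t$.

A *dipole* of weight $w=\pm1$ on a vertical segment with lower end $z_0$ and upper end $z_1$ consists of the two data points $w\mathbf u_{z_1}$ and $-w\mathbf u_{z_0}$. It contributes $2w$ to $f(\mathbf p_v)$ if $v$ crosses the interior of the segment, and $0$ if $v$ misses the segment.

For each $i\in S$ place a dipole of weight $-\sigma_i$ on the segment from $i$ to $i+(0,\delta_1)$. Its lower data point is $\sigma_i\mathbf u_i$. Let $f_0$ be the function $f$ of these data. For small $\delta_1$, the segments crossed by any line belong to a run, so $|f_0|\le\Lambda\sqrt t$. Also,

$$|f_0(\mathbf p)-f_0(\mathbf p_v)|\le\Delta_v\quad\text{for generic $\mathbf p$ near $\mathbf p_v$, }v\in V.\tag{2}$$

Finally, choose independent signs $\epsilon_v$, $v\in V$, with

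$$\mathbb E\epsilon_v=f_0(\mathbf p_v)/(W-\Delta_v)\in[-\tfrac13,\tfrac13].$$

**Proposition 3.** *For large $K$ and each $n\ge K^3\Lambda^{41}$ there is a set $X$ of $n$ distinct nonzero points such that $\Delta(X)\le W+L$ and, for all $v\in V$,*

$$|f_X(\mathbf p_v)-\epsilon_v(W-\Delta_v)|\le L.\tag{3}$$

*The data points orthogonal to $\mathbf p_v$ are exactly the $\sigma_i\mathbf u_i$ with $i\in S_v$.*

**Proof:** The variables $\xi_v=\epsilon_v(W-\Delta_v)-f_0(\mathbf p_v)$ are independent, centred and bounded by $2W$. We add dipoles that contribute approximately $\xi_v$ at $\mathbf p_v$.

Put $T=K\Lambda^{20}$. A *site* is a lattice point with $T<x\le2T$ on a line of $V$. There are at most $3KT^2$ sites. Every line of $V$ contains $T$ sites, and every site lies on at most $D=2t\Lambda^{-20}$ lines of $V$. For a site $z$ put

$$\bar w(z)=\frac1{2T}\sum_{v\ni z}\xi_v .$$

By Hoeffding's inequality, $|\bar w(z)|\le\Lambda W\sqrt D/T\le1$ for all $z$. Independently for each site, let $w(z)=\operatorname{sgn}\bar w(z)$ with probability $|\bar w(z)|$, and $w(z)=0$ otherwise.

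Let $Q$ be a run of at least two sites. At most $TD$ lines of $V$ meet $Q$ in exactly one site. Their contribution to $2\sum_Q\bar w$ is $O(\Lambda W\sqrt{D/T})=o(L)$. The rounding error has variance at most $\Lambda W\sqrt D=O(t\Lambda^{-8})$, so by Bernstein's inequality it is $O(\sqrt t\Lambda^{-3})=o(L)$. Both bounds fail with probability $e^{-\Omega(\Lambda^2)}$, and there are polynomially many runs. Thus, uniformly in $Q$,

$$2\sum_{z\in Q}w(z)=\begin{cases}(\#Q/T)\,\xi_v+o(L)&\text{if }Q\subset v\in V,\\ o(L)&\text{if $Q$ lies on no line of }V.\end{cases}\tag{4}$$

At each site with $w(z)\ne0$ place a dipole of weight $w(z)$ on the segment $z\pm(0,\delta_2)$, where $\delta_2$ is sufficiently small compared with $\delta_1$. Then (4) gives (3), with error $o(L)$.

Since $f$ is odd, it suffices to bound $|f(\mathbf p)|$ for generic $\mathbf p$ corresponding to a nonvertical line. The sites that this line passes within vertical distance $\delta_2$ form a run $Q$. If $Q$ has at most one site or lies on no line of $V$, then $|f(\mathbf p)|\le\Lambda\sqrt t+o(L)$.

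Otherwise $\mathbf p$ is near some $\mathbf p_v$. By (2) and (4), $f(\mathbf p)$ is within $\Delta_v+o(L)$ of a convex combination of $f_0(\mathbf p_v)$ and $\epsilon_v(W-\Delta_v)$. Both numbers have absolute value at most $W-\Delta_v$. Hence $|f(\mathbf p)|\le W+o(L)$.

So far fewer than $K^3\Lambda^{41}$ points have been used. Pad the data with antipodal pairs and at most one single point, none of them orthogonal to any $\mathbf p_v$. This changes $f$ by at most one. ∎

### 3.2 Sign patterns of good perturbations

An *incidence* is a pair $(i,v)$ with $v\in V$ and $i\in S_v$. A *pattern* assigns a value $g(i,v)=\pm1$ to each incidence, such that for fixed $i$ the value changes at most once as the slope of $v$ increases. Put

$$Z_v=\sum_{i\in S_v}\sigma_ig(i,v).$$

The pattern is *admissible* if $\epsilon_vZ_v\le\Delta_v+5L$ for all $v\in V$.

For a perturbation $Y$ of $X$, denote the perturbed version of $\sigma_i\mathbf u_i$ by $\sigma_i\mathbf y_i$. The pattern of $Y$ is $1$ where $\mathbf p_v'\mathbf y_i\ge0$ and $-1$ elsewhere. It is a pattern because $\mathbf p_v$ is affine in the slope along the lines through $i$.

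**Proposition 4.** *Let $Y$ be in general position and so close to $X$ that no nonzero sign $\operatorname{sgn}(\mathbf p_v'\mathbf x)$ changes. If $\Delta(Y)\le\Delta(X)+2L$, then the pattern of $Y$ is admissible.*

**Proof:** At most two points of $Y$ are orthogonal to $\mathbf p_v$, so $|f_Y(\mathbf p_v)-f_X(\mathbf p_v)-Z_v|\le2$. Now use $|f_Y(\mathbf p_v)|\le W+3L$ and (3). ∎

Let $\langle\cdot\rangle$ denote the mean over $v\in V$. Put $\bar Z_v=Z_v/\sqrt\tau$ and $\bar\Delta_v=\Delta_v/\sqrt\tau$.

Fix $m$ and divide $[t]$ into $m$ nearly equal intervals. This divides each $S_v$ into $m$ blocks. Let $N_v\in\mathbb R^m$ contain the block sums of $\sigma$ divided by $\sqrt\tau$. Let $\bar g_v\in\mathbb R^m$ contain the block means of $g(\cdot,v)$.

Let $B$ be a Brownian motion on $[0,1]$ and $N$ the vector of its increments over $m$ equal intervals. Put $\Delta_B=\max_s|2B(s)-B(1)|$.

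The next lemma is proved in Appendix A. Parts (i) and (ii) say that, as far as second moments are concerned, no pattern can adapt to the signs.

**Lemma 2.** *Let $\omega\ge0$ be a fixed smooth, even, compactly supported function on $\mathbb R^m$ with $\mathbb E\omega(N)=1$. Put $\Sigma=\mathbb E[\omega(N)NN']-I/m$. With probability tending to one, the following hold uniformly over all patterns.*

*(i) $\langle\bar Z_v^2\rangle\ge1-o(1)$.*

*(ii) $\langle\omega(N_v)\bar Z_v^2\rangle=\langle\bar Z_v^2\rangle+\langle\bar g_v'\Sigma\bar g_v\rangle+o(1+\langle\bar Z_v^2\rangle)$.*

*(iii) If the pattern is admissible, then $\langle(|\bar Z_v|-\bar\Delta_v)_+^2\rangle=o(1+\langle\bar Z_v^2\rangle)$.*

*(iv) $\langle\bar\Delta_v^2\rangle=O(1)$ and $\langle\omega(N_v)\bar\Delta_v^2\rangle=\mathbb E[\omega(N)\Delta_B^2]+o(1)$.*

Three points of $S_v$, taken from left to right, *alternate* if their values of $g$ are $+,-,+$ or $-,+,-$. Let $\mathrm{alt}(g)$ be the fraction of alternating triples in $S_v$, averaged over $v$.

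**Proposition 5.** *Uniformly over admissible patterns, $\mathrm{alt}(g)=o(1)$.*

**Proof:** By (iii) and (iv), $\langle\bar Z_v^2\rangle$ is bounded and

$$\langle\omega(N_v)\bar Z_v^2\rangle\le\mathbb E[\omega(N)\Delta_B^2]+o(1).$$

Given $N$, the path $B$ is its piecewise linear interpolation plus $m$ bridges that are independent of $N$. Let $\eta_m$ be twice the $L^2$ norm of the largest absolute value taken by these bridges. Then $\eta_m=O(\sqrt{\log m/m})$.

For $u\in\mathbb R^m$ put $\Delta_u=\max_{0\le j\le m}|2\sum_{l\le j}u_l-\sum_lu_l|$. Let $\omega$ run through a sequence of functions whose supports shrink to $\{u,-u\}$. Then (i), (ii) and Minkowski's inequality give

$$\bigl\langle1-|\bar g_v|^2/m\bigr\rangle+\bigl\langle(u'\bar g_v)^2\bigr\rangle\le(\Delta_u+\eta_m)^2+o(1).\tag{5}$$

The first term is the mean variance of $g$ within blocks. Taking $u=0$ shows that it is at most $\eta_m^2+o(1)$.

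Next let $u$ have entries $1,-1,1$ in three positions $j_1<j_2<j_3$ and zeros elsewhere. Then $\Delta_u=1$, so $\langle(u'\bar g_v)^2\rangle\le(1+\eta_m)^2+o(1)$.

Choose $v$, three distinct blocks, and one point from each block at random. Let $g_1,g_2,g_3$ be the values at these points, from left to right. The two bounds give

$$\mathbb E(g_1-g_2+g_3)^2\le(1+\eta_m)^2+3\eta_m^2+o(1).$$

The square on the left equals $9$ for an alternating triple and $1$ otherwise. Triples with two points in one block form a fraction $O(1/m)$. Hence $\mathrm{alt}(g)=O(\eta_m+1/m)+o(1)$, and $m$ is arbitrary. ∎

### 3.3 The lower bound

Give the incidence of $(x,y)$ and $(a,b)$ the coordinates

$$(s,\alpha,\beta)=\bigl(x/t,\ a/K,\ b/(Kt)\bigr)\in[0,1]^3.$$

For a $3\times3$ matrix $M$, the number $\mathbf p_v'M\mathbf u_i$ is the value of

$$H_M(s,\alpha,\beta)=(-\beta,-\alpha,1)\,M\,(1,s,\alpha s+\beta)'.$$

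These functions form a space $\mathcal T$ with basis

$$1,\quad s,\quad\alpha,\quad\beta,\quad\alpha s,\quad\beta s,\quad\alpha(\alpha s+\beta),\quad\beta(\alpha s+\beta).$$

In particular, $H_M=0$ only for scalar $M$, and every element of $\mathcal T$ comes from a matrix of trace zero.

The following rigidity lemma is proved in Appendix B.

**Lemma 3.** *For infinitely many $K$, let $h$ be a real function on the incidences. Assume the following.*

*(a) For fixed $i$, $h(i,v)$ is affine in the slope of $v$.*

*(b) $|h|\le1$ on at least half of the incidences.*

*(c) For each fixed affine function $\ell(s)$ there are patterns $g$ with $\mathrm{alt}(g)=o(1)$ and $g\cdot(h-\ell)\ge-o(1)$ uniformly.*

*Then there is $H\in\mathcal T$ such that, along a subsequence, $h-H\to0$ in probability at a uniformly chosen incidence.*

**Theorem 2.** *For fixed $d\ge3$ and all large $n$, there is a set $X$ of $n$ distinct nonzero points spanning $\mathbb R^d$ with $\mathrm{loss}(X)\ge n^{1/6}/\log^{14}n$.*

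**Proof:** Let $d=3$. We claim that for large $K$ the data of Proposition 3 have loss greater than $L$. Suppose that this fails for infinitely many $K$.

Fix such a $K$. There are data sets $Y\to X$ in general position with $\Delta(Y)\le\Delta(X)+2L$. Nonsingular linear maps preserve $\Delta$ and general position. So there is a compact neighbourhood $\mathcal U$ of $I$ in $SL_3(\mathbb R)$ such that, for $Y$ close to $X$, Proposition 4 applies to $AY$ for every $A\in\mathcal U$.

Let $\mu_Y(A)$ be the least $\mu$ such that $|\mathbf p_v'A\mathbf y_i|\le\mu$ on at least half of the incidences. It is continuous in $(A,Y)$. It is positive for $Y$ in general position, since each line then carries at most two zeros.

For the unperturbed data, $\mu_X(I)=0$, and $\mu_X(A)>0$ for $A\ne I$. Indeed, $H_A$ is then a nonzero polynomial that is affine in $s$. On all but a fraction $O(1/K)$ of the lines it has at most one zero.

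Consequently, as $Y\to X$, a minimizer $A_Y$ of $\mu_Y$ over $\mathcal U$ tends to $I$, and the minimum $\mu>0$ tends to zero. Take $Y$ close enough to $X$ and replace it by $A_YY$. We may then assume that $\mu\le1/K$ and $|\mathbf y_i-\mathbf u_i|\le1/K$. We may also assume, for all $M$ of trace zero with $\|M\|\le K$, that

$$\mu_Y(e^{-\mu M})\ge\mu=\mu_Y(I)\quad\text{and the pattern of $e^{-\mu M}Y$ is admissible.}\tag{6}$$

Put $h(i,v)=\mathbf p_v'\mathbf y_i/\mu$ and let $K\to\infty$. For fixed $M$, uniformly over the incidences,

$$\mathbf p_v'e^{-\mu M}\mathbf y_i/\mu=h(i,v)-H_M+o(1).\tag{7}$$

Conditions (a) and (b) of Lemma 3 hold by definition. Since affine functions of $s$ belong to $\mathcal T$, condition (c) follows from (6), (7) and Proposition 5.

Hence $h-H_M\to0$ in probability along a subsequence, for some $M$ of trace zero. By (7), $\mu_Y(e^{-\mu M})=o(\mu)$. This contradicts (6) and proves the claim.

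Given $n$, take the largest $K$ with $K^3\Lambda^{41}\le n$. Then $L\ge c\,n^{1/6}(\log n)^{-83/6}$, which gives the bound for $d=3$.

For $d>3$, embed the data in $\mathbb R^d$. Lift the antipodal padding pairs so that the data span $\mathbb R^d$. This does not change $\Delta(X)$. A perturbation in general position can be moved slightly, without changing its depth, so that its projection to $\mathbb R^3$ is in general position too. Projection does not increase $\Delta$, so the loss is at least that in $\mathbb R^3$. ∎

The lost depth cannot be recovered by moving the point $\mathbf z$.

**Corollary 1.** *For $d=3$ and large $n$, the data in Theorem 2 can be chosen so that the origin is their unique deepest point, and every sufficiently close $Y$ with no four coplanar points satisfies*

$$\max_{\mathbf z}\mathrm{nHD}(\mathbf z\mid Y)\le\max_{\mathbf z}\mathrm{nHD}(\mathbf z\mid X)-n^{1/6}/\log^{14}n .$$

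**Proof:** There are polynomially many sign vectors $(\operatorname{sgn}\mathbf p_v'\mathbf z)_{v\in V}$ with $\mathbf z\ne\mathbf 0$. Each is nonzero on at least half of $V$. So with probability tending to one, every $\mathbf z\ne\mathbf 0$ has some $v$ with $\epsilon_v\mathbf p_v'\mathbf z<0$. Counting the data points with $\epsilon_v\mathbf p_v'\mathbf x<0$ and using Proposition 3 gives

$$\mathrm{nHD}(\mathbf z\mid X)\le\tfrac12(n-\#S_v-W+\Delta_v+L)\le\mathrm{nHD}(\mathbf 0\mid X)-\tau/4.$$

Let $Y\to X$, and let deepest points $\mathbf z_Y$ converge to some $\mathbf z$. If $\mathbf z\neq\mathbf 0$, upper semicontinuity shows that the maximal depth drops by at least $\tau/4>L$.

If $\mathbf z=\mathbf 0$, then $Y-\mathbf z_Y\to X$. Each plane through the origin contains at most three points of $Y-\mathbf z_Y$. A further small perturbation into general position therefore lowers the depth by at most three. So the maximal depth drops by at least $L-3$. ∎

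## 4 Conclusions

In the plane, general position costs at most one unit of depth. From dimension three on, it can cost a power of $n$, however the perturbation is chosen. An exact algorithm therefore cannot simply return the depth of slightly perturbed data. It has to refer to the original degenerate data, as the algorithms of Dyckerhoff and Mozharovskyi do. By Proposition 1, the obstruction arises only at points whose depth region has empty interior.

If a small error is acceptable, scheme (1) avoids the linear loss of ordinary jitter. There are polynomially many half-flats. So a uniformly random order and independent uniform signs satisfy Proposition 2 with $E=O(\sqrt{n\log n})$, with probability tending to one.

For $d\ge4$ our exponents $1/6$ and $1/2-1/(2d-2)$ do not match. It is open whether the true exponent tends to $1/2$ as $d$ grows. In dimension three the power of the logarithm remains to be found, and our compactness argument gives no explicit threshold for $n$.

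## Appendix A. Proof of Lemma 2

We use the matrix bounded differences inequality (Tropp, 2012, Corollary 7.5). Let $F$ be a symmetric $q\times q$ matrix depending on independent variables. Suppose that changing the $l$-th variable changes $F$ by a matrix $D$ with $D^2\preceq C_l$, where $C_l$ is fixed. Then

$$\mathbb P(\|F-\mathbb EF\|\ge r)\le2q\,e^{-r^2/(8\kappa)},\qquad\kappa=\Bigl\|\sum_lC_l\Bigr\|.$$

For nonsymmetric $F$ one bounds both $DD'$ and $D'D$ and uses the symmetric dilation. Our dimensions are polynomial in $K$, so outside an event of probability $K^{-10}$,

$$\|F-\mathbb EF\|=O(\sqrt{\kappa\Lambda}).\tag{8}$$

**Coding of patterns.** We use the dyadic decomposition of Rademacher and Menshov. Let $\mathcal J$ be the set of dyadic intervals of $[K]$. For $i\in P\cap v$, let $e_{iv}\in\mathbb R^{P\times\mathcal J}$ be the indicator of the pairs $(i,J)$ such that $J$ contains the slope of $v$. Then

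$$|e_{iv}|^2=\Lambda,\qquad\sum_{i,v}e_{iv}e_{iv}'\preceq2KI.\tag{9}$$

The second bound holds because, for fixed $i$, the Gram matrix of the $e_{iv}$ is a principal submatrix of $\sum_J1_J1_J'$. That matrix has norm at most $1+2+\dots+K$, where the sum runs over powers of two.

A sign function with at most one sign change is constant on each member of a partition of $[K]$ into at most $2\Lambda$ dyadic intervals. Hence for every pattern there are vectors $c,\tilde c$ supported on $S\times\mathcal J$ with

$$c'e_{iv}=\sigma_ig(i,v),\qquad\tilde c'e_{iv}=g(i,v),\qquad K|c|^2=K|\tilde c|^2\le6\Lambda\tau\#V.$$

Put $e_v=\sum_{i\in S_v}e_{iv}$ and $G=\sum_ve_ve_v'+KI$. Then $Z_v=c'e_v$ and

$$c'Gc\le\tau\#V\bigl(\langle\bar Z_v^2\rangle+6\Lambda\bigr).\tag{10}$$

**Part (i).** Let $F=\sum_v\sum_{i\ne j\in P\cap v}e_{iv}e_{jv}'$. This matrix is not random, and $c'Fc=\sum_v(Z_v^2-\#S_v)$. By (9), its negative part satisfies $0\preceq F_-\preceq2KI$.

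Let $\Pi_i$ be the projection onto the coordinates of the point $i$, and put $R_i=F_-^{1/2}\Pi_iF_-^{1/2}$. Two points lie on at most one line, so the Frobenius norm gives

$$\|R_i\|=\|\Pi_iF_-\Pi_i\|\le\|F\Pi_i\|\le\Lambda\sqrt{Kt}.$$

Thus $\sum_iR_i^2\preceq2K\Lambda\sqrt{Kt}\,I$. Applying (8) to the random choice of $S$ gives

$$\Bigl\|\sum_{i\in S}R_i\Bigr\|\le2\varrho K+O\bigl(K\Lambda(t/K)^{1/4}\bigr)=O(K\Lambda^{-3/2}).$$

The left side is the norm of the restriction of $F_-$ to $S\times\mathcal J$. Therefore $c'Fc\ge-O(\Lambda^{-1/2})\tau\#V$, which proves (i).

**Part (iv).** Condition on $S$. The expectations converge, uniformly in $v$, by Donsker's theorem and the boundedness of $\mathbb E\bar\Delta_v^4$. The terms for two lines are independent unless the lines share a point of $S$. Each line shares a point with at most $2\tau K=o(\#V)$ others, so the variances of the means tend to zero. The same argument gives $\langle\omega(N_v)\rangle=1+o(1)$.

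**Part (ii).** Condition on $S$ again. For distinct $i,j\in S_v$ expand

$$\omega(N_v)=\omega^0_{ij}+\sigma_i\omega^1_{ij}+\sigma_j\omega^1_{ji}+\sigma_i\sigma_j\omega^2_{ij},$$

where the coefficients depend on neither $\sigma_i$ nor $\sigma_j$. For $k=0,1,2$ put $F^k=\sum_v\sum_{i\ne j\in S_v}\omega^k_{ij}e_{iv}e_{jv}'$. Then

$$\sum_v\omega(N_v)(Z_v^2-\#S_v)=c'F^0c+2\tilde c'F^1c+\tilde c'F^2\tilde c.\tag{11}$$

We first find the expected matrices. We have $\mathbb E\omega^0_{ij}=\mathbb E\omega(N_v)=1+o(1)$. Since $\omega$ is even, $\mathbb E\omega^1_{ij}=0$. By Taylor's formula and the central limit theorem, $\tau\mathbb E\omega^2_{ij}$ converges uniformly to the entry of $\mathbb E\nabla^2\omega(N)$ indexed by the blocks of $i$ and $j$. Gaussian integration by parts gives $\mathbb E\nabla^2\omega(N)=m^2\Sigma$.

So if each $F^k$ in (11) is replaced by its expectation, the right side becomes

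$$\tau\#V\bigl(\langle\bar Z_v^2\rangle-1+\langle\bar g_v'\Sigma\bar g_v\rangle+o(1+\langle\bar Z_v^2\rangle)\bigr).\tag{12}$$

It remains to bound the fluctuations. Let $U_v$ be the matrix with columns $e_{iv}$, $i\in S_v$, so that $U_v'U_v=\Lambda I$. Flipping $\sigma_l$ changes $F^k$ by

$$D=\sum_{v\ni l}U_vQ_vU_v',$$

where row and column $l$ of $Q_v$ vanish. The summands thus act on disjoint sets of coordinates.

For $k=1,2$, the entries of $Q_v$ are $O(1/\tau)$, so $\|Q_v\|=O(1)$. Hence $DD'$ and $D'D$ are both at most $C\Lambda\sum_{v\ni l}U_vU_v'$. By (9) we may take $\kappa=O(\Lambda\tau K)$, and (8) gives

$$\|F^k-\mathbb EF^k\|=O(\Lambda\sqrt{\tau K})=O(K\Lambda^{-5}).$$

For $k=0$, consider the off-diagonal entries of $Q_v$ outside row and column $l$. Up to errors $O(1/\tau)$, they all equal the change of $\omega(N_v)$, which is $O(\tau^{-1/2})$. Hence $Q_v^2\preceq C(\mathbf 1\mathbf 1'+I)$, and

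$$D^2\preceq C\Lambda\sum_{v\ni l}(e_ve_v'+U_vU_v').$$

These bounds sum over $l$ to at most $C'\Lambda\tau G$. Moreover, $G\succeq KI$ implies $(G^{-1/2}DG^{-1/2})^2\preceq K^{-1}G^{-1/2}D^2G^{-1/2}$. So (8) yields

$$\|G^{-1/2}(F^0-\mathbb EF^0)G^{-1/2}\|=O(\Lambda\sqrt{\tau/K})=O(\Lambda^{-5}).$$

By (10) and the bounds on $|c|$ and $|\tilde c|$, all fluctuations fit into the error term of (12). Together with $\langle\omega(N_v)\rangle=1+o(1)$, this proves (ii).

**Part (iii).** We use a chaining argument of the kind in Rudelson and Vershynin (2008). Condition on $S$ and $\sigma$. Put

$$\psi_v(z)=\operatorname{sgn}(z)\,(|z|-\Delta_v-5L)_+^2,\qquad \Xi(c)=\sum_v(\epsilon_v-\mathbb E\epsilon_v)\psi_v(c'e_v).$$

Let $\mathcal C_R$ consist of $0$ and the codes $c$ of patterns with $c'Gc\le R^2$. The number $\log\#\mathcal C_R$ is at most polynomial in $K$.

We have $|\psi_v(z)-\psi_v(\tilde z)|\le(|z|+|\tilde z|)|z-\tilde z|$. So on $\mathcal C_R$ the process $\Xi$ has subgaussian increments for the seminorm $CR\|\cdot\|_*$, where $\|c\|_*=\max_v|c'e_v|$.

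Put $\lambda^2=\max_ve_v'G^{-1}e_v\le2\Lambda\tau/K$. The $\|\cdot\|_*$-diameter of $\mathcal C_R$ is at most $2R\lambda$. By the dual Sudakov inequality, its logarithmic covering number at radius $\delta$ is $O(R^2\lambda^2\Lambda/\delta^2)$. Dudley's entropy bound therefore gives

$$\mathbb E\max_{\mathcal C_R}|\Xi|=O(R^2\lambda\Lambda^{3/2})=O(R^2\Lambda^{-4}).$$

Both inequalities can be found in Ledoux and Talagrand (1991, Chapters 3 and 11).

Only $O(\Lambda)$ dyadic values of $R$ are needed. By Markov's inequality, with probability $1-O(1/\Lambda)$ all codes satisfy $|\Xi(c)|\le\Lambda^{-2}c'Gc$.

For an admissible pattern, $\psi_v(Z_v)\ne0$ implies that $Z_v$ and $\epsilon_v$ have opposite signs. Hence $\Xi(c)\le-\frac23\sum_v|\psi_v(Z_v)|$. Now (10) and $L=o(\sqrt\tau)$ give (iii). ∎

## Appendix B. Proof of Lemma 3

Let $\Omega=[t]\times V$ be the set of all incidences of $P$ and $V$, written as triples $(x,a,b)$. Let $\Omega_S$ be the subset belonging to points of $S$. Put

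$$\|F\|=\frac1{\#\Omega}\sum_\Omega|F|,\qquad\|F\|_S=\frac1{\varrho\#\Omega}\sum_{\Omega_S}|F|.$$

By (S1), $\|F\|_S=\|F\|+o(1)$ if $F$ and its variation along each line are uniformly bounded.

We need one more property of $S$. For $0<|r|<K$ and an interval $I\subset[t]$, form the $V\times V$ matrix with entries

$$\varrho^{-1}1_S(x,ax+b)-1\quad\text{at the positions }\bigl((a,b),(a+r,b-rx)\bigr),\ x\in I,$$

and zeros elsewhere. Changing one point of $P$ changes it by $\pm\varrho^{-1}$ times a partial permutation matrix. Each row and each column is affected by at most $t$ points. So (8) applies with $\kappa\le t/\varrho^2$ and gives:

- **(S3)** All these matrices have norm $o(t)$.

Define $\Gamma(u)=(u-\mathrm i)/(u+\mathrm i)$ for real $u$, and $\Gamma(\pm\infty)=1$. Let $\mathcal A$ consist of the constant $1$ and the functions $\Gamma\circ\ell$ with $\ell$ affine. On any bounded interval, $\mathcal A$ is compact in $L^1$, and its members have variation at most $2\pi$.

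**Step 1: on most lines, $\Gamma(h)$ is close to $\mathcal A$.** Apply (c) to all rational $\ell$. A diagonal argument gives sets of $(1-o(1))\#V$ lines on which, for each such $\ell$, the fraction of alternating triples tends to zero uniformly.

Take any sequence of these lines. Let $\nu$ be a weak limit of the empirical distributions of $(s,h)$ on them, in $[0,1]\times[-\infty,\infty]$. Its first marginal is uniform. No three points of its support with distinct abscissae lie strictly and alternately above and below an affine function. Otherwise the same would hold for a rational function $\ell$, and neighbourhoods of the three points would supply a positive fraction of alternating triples.

If $\nu$ gives positive mass to finite values, its support has two finite points with distinct abscissae. Any support point with a third abscissa that is off the line through them would give such an alternation. So $\nu$ is carried either by the graph of an affine function or by $\{|h|=\infty\}$.

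It follows that there are functions $\Psi_K$ on $\Omega$, given by a member of $\mathcal A$ on each line, with

$$\|\Gamma(h)-\Psi_K\|_S\to0.\tag{13}$$

**Step 2: compactness.** Extend $\Psi_K$ by zero to $\mathbb Z^3$, and let the sum in $\|\cdot\|$ run over $\mathbb Z^3$. Consider the bijections

$$\mathsf X^z(x,a,b)=(x+z,a,b),\qquad\mathsf Y^r(x,a,b)=(x,a+r,b-rx).$$

The first keeps the line of an incidence, and the second keeps its point. Fix a small $\delta>0$. For $|z|\le\delta t$, bounded variation gives $\|\Psi_K\circ\mathsf X^z-\Psi_K\|=O(\delta)$.

Let $0<|r|\le\delta K$. Only a fraction $O(\delta)$ of $\Omega$ is moved out of $\Omega$ by $\mathsf Y^{\pm r}$. Consider the remaining incidences. By (a), $\Gamma(h)$ has variation at most $2\pi$ along the lines through any point of $S$. With (13), this shows that $|\Psi_K\circ\mathsf Y^r-\Psi_K|^2$ has $\|\cdot\|_S$-norm $O(\delta)+o(1)$ on these incidences.

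To transfer this bound to $\|\cdot\|$, divide $[t]$ into $m$ nearly equal intervals. Replace $\Psi_K$ on each of them by its value in the first column. This costs $O(1/m)+o(1)$ in both norms. On each interval the square now equals $2-2\operatorname{Re}(\Psi_K(v)\overline{\Psi_K(\tilde v)})$, where $v,\tilde v$ are the two lines involved. By (S3), its two norms agree up to $o(1)$. Since $m$ is arbitrary, the Cauchy–Schwarz inequality gives, uniformly in $r$,

$$\|\Psi_K\circ\mathsf Y^r-\Psi_K\|=O(\sqrt\delta)+o(1).$$

The commutator $\mathsf Y^{-r}\mathsf X^{-z}\mathsf Y^r\mathsf X^z$ shifts $b$ by $-rz$. Every integer $j$ with $|j|\le j_0=\delta^2Kt/2$ can be written as $r\lfloor\delta t\rfloor+\tilde r$ with $|r|,|\tilde r|\le\delta K$. So every shift of $b$ by such a $j$ changes $\Psi_K$ by $O(\sqrt\delta)+o(1)$.

The same holds for shifts $j(x)$ that depend on $x$ and satisfy $|j(x)|\le j_0/2$. To see this, write $j(x)=j+(j(x)-j)$ in each column, use the triangle inequality, and average over $|j|\le j_0/2$.

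A shift of $a$ by $r$, with $|r|\le\delta^2K/4$, is $\mathsf Y^r$ followed by the shift $j(x)=rx$. Thus small shifts in all three coordinates change $\Psi_K$ little.

Regard the $\Psi_K$ as step functions on $[0,1]^3$. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^1$ to some $\Psi$. Since $\mathcal A$ is compact, $\Psi(\cdot,\alpha,\beta)\in\mathcal A$ for almost all $(\alpha,\beta)$.

**Step 3: pencils.** The *pencil* of $(s,\zeta)$ is the segment of the cube on which $s$ is fixed and $\alpha s+\beta=\zeta$. We parametrize it by $\alpha$.

Choose a Lipschitz function $\varphi$ within $\eta$ of $\Psi$ in $L^1$. By (13) and the comparison of the two norms, $\|\Gamma(h)-\varphi\|_S\le\eta+o(1)$.

The $L^1$ distance of $\varphi$ from $\mathcal A$ on a pencil is a bounded function of $(s,\zeta)$, continuous for $s>0$. By (a) and the uniform distribution of $S$, its integral is at most $\eta$. The corresponding integral for $\Psi$ is then at most $2\eta$. Hence $\Psi$ belongs to $\mathcal A$ on almost every pencil.

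Write $\Psi=\Gamma(H)$. On almost every line and almost every pencil, $H$ is almost everywhere affine or almost everywhere infinite. By (b) and (13), $H$ is finite on a set of positive measure. On lines where it is finite, write $H=H_0(\alpha,\beta)+sH_1(\alpha,\beta)$.

**Step 4: $H\in\mathcal T$.** We first show that $H_0$ and $H_1$ are finite almost everywhere and locally bounded in the open unit square. Say that two points of the square *see* each other if their difference is a nonzero multiple of $(1,-s)$ for some $0<s<1$.

Suppose that $|H_0|+|H_1|$ is bounded on a set $E$ that has positive measure in every neighbourhood of $w_0$. Let $w_1$ see $w_0$. Use polar coordinates around a point $w$ near $w_1$. For a set of $s$ whose measure is bounded below, the chord through $w$ in direction $(1,-s)$ meets $E$ in a set whose length is bounded below.

These chords correspond to pencils. For almost all $w$ and almost all such $s$, the function $H$ is therefore affine along the chord, and $|H(s,w)|$ is bounded by a constant. Since the set of these $s$ has measure bounded below, $H_0$ and $H_1$ are essentially bounded near $w_1$.

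A starting point $w_0$ exists by Step 3. Any two points of the open square are joined by a finite chain of points that see each other. This proves local boundedness.

For almost every $s$ we now have $(\partial_\alpha-s\partial_\beta)^2(H_0+sH_1)=0$ in the sense of distributions. Comparing powers of $s$ gives

$$\partial_\alpha^2H_0=0,\quad\partial_\alpha^2H_1=2\partial_\alpha\partial_\beta H_0,\quad\partial_\beta^2H_0=2\partial_\alpha\partial_\beta H_1,\quad\partial_\beta^2H_1=0.$$

These are Lie's classical equations for infinitesimal collineations. Differentiating them shows that all third derivatives of $H_0$ and $H_1$ vanish. So both are quadratic polynomials, and the solution space has dimension $12-4=8$. It contains $\mathcal T$ and hence equals $\mathcal T$.

Finally, taking $\varphi=\Gamma(H)$ in Step 3 gives $\|\Gamma(h)-\Gamma(H)\|_S\to0$. Since $H$ is bounded, $h-H\to0$ in probability. ∎
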